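\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Hau}{\mathcal H}
\newcommand{\CK}{\mathcal C_K}
\newcommand{\A}{\mathfrak A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cc}{\mathtt c}
\newcommand{\dist}{\operatorname{dist}}

\title[Needle decomposition with convex constraints]{The needle decomposition of transportation problems with convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^d$ be an arbitrary closed convex set. We study the transportation problem whose cost is the support function of $K$, and its dual problem, in which a gradient is constrained to lie in $K$. The cost may be degenerate and may take the value $+\infty$.

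For absolutely continuous marginals we construct a partition into segments such that
\begin{itemize}
\item the transportation problem splits into one-dimensional problems on the segments;
\item the conditional densities of $\Leb^d$ have concave $(d-1)$-th root;
\item when the marginals come from a problem of best approximation under the constraint $\nabla g\in K$, its solution is affine on each segment.
\end{itemize}
It follows that the Payne--Weinberger, Brascamp--Lieb and logarithmic Sobolev inequalities hold, with their sharp constants, when constant functions are replaced by functions with gradient in $K$ and $|\nabla f|$ is replaced by $\dist(\nabla f,K)$. If $K$ is a cone, so does the Gaussian isoperimetric inequality, with isotonic regression in place of the mean. For a given measure and $1<p<\infty$ we identify the best $L^p$ Poincar\'e constant valid for all $K$, and show that the Euclidean ball is the worst case.

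The main tool is a sequence of approximate potentials with summable defects, which takes the place of the Kantorovich potential.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S_intro}

Let $K\subset\R^d$, $d\ge2$, be a closed convex set containing the origin, and put
\[
\cc(v):=\sup_{\xi\in K}\xi\cdot v\in[0,\infty],\qquad
\CK:=\big\{g:\R^d\to\R\ \text{Lipschitz}:\ \nabla g\in K\ \text{a.e.}\big\}.
\]
Given $\psi\in L^1(\R^d)$ with $\int|x||\psi|\,dx<\infty$, consider the dual problems
\begin{equation}\label{E_dual}
W(\psi):=\sup_{g\in\CK}\int g\psi\,dx
=\min\bigg\{\int\cc(y-x)\,d\pi:\ \pi\in\Pi(\psi^-\Leb^d,\psi^+\Leb^d)\bigg\},
\end{equation}
and assume that their value is finite. The set $K$ may have faces and corners, may have empty interior and may be unbounded. Equivalently, $\cc$ is any non negative l.s.c.\ sublinear function. The condition $0\in K$ is only a normalization, achieved by subtracting a linear function.

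For a norm cost, Sudakov \cite{Sud} proposed to cut the space into convex pieces and to solve the problem on each piece. The difficulty is the regularity of the conditional measures, see \cite{AKP}. It was overcome by Caravenna \cite{Car} for strictly convex norms and by Bianchini and Daneri \cite{BD} for all norms. Bianchini and Bardelloni \cite{BB} treated convex costs, by turning them into sublinear costs with infinite values in one more variable. In \cite{BD,BB} the pieces have the dimension of a face of the cost, and the conditional measures are shown to be absolutely continuous.

For the Euclidean norm the pieces are segments and their densities are log-concave. Klartag \cite{Kla} recognized in this fact the localization method of \cite{PW,GM,LS}, which reduces inequalities in high dimension to inequalities on a line. His construction has been extended to non-branching metric spaces \cite{CM}, to smooth Finsler metrics \cite{Oht}, and to Lagrangians which are smooth and strictly convex in the interior of their domain, when the optimal velocities stay in that interior \cite{AM}. In these works the segments are read off a Kantorovich potential. This is impossible for a general $K$: if $K$ is a cone, the constants are optimal in \eqref{E_dual}.

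We show here that localization holds for every $K$. Its content is then different from the classical one. The single condition $\int\psi=0$ is replaced by the infinitely many conditions $\int g\psi\le W(\psi)$, $g\in\CK$, and all of them are passed on to the segments.

Two definitions are needed for the statement. A \emph{directed partition} of a Borel set $T\subset\R^d$ is a Borel partition of $T$ into oriented open segments, possibly unbounded,
\[
S_\fa=\{z_\fa+se_\fa:\ s\in I_\fa\},\qquad|e_\fa|=1,\quad\fa\in\A.
\]
Functions on $S_\fa$ are regarded as functions of $s$, and a prime denotes $d/ds$. The partition is \emph{concave} if there are a $\sigma$-finite measure $\eta$ on $\A$ and functions $J_\fa:I_\fa\to(0,\infty)$, with $J_\fa^{1/(d-1)}$ concave, such that for every Borel $\varphi\geq0$
\begin{equation}\label{E_disint}
\int_T\varphi\,dx=\int_\A\int_{I_\fa}\varphi J_\fa\,ds\,\eta(d\fa).
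\end{equation}

\begin{theorem}\label{T_main}
If $W(\psi)<\infty$, there is a directed partition $\{S_\fa\}_\fa$ of a Borel set $T$ with the following properties:
\begin{enumerate}
\item the partition is concave;
\item $\psi=0$ a.e.\ outside $T$;
\item for $\eta$-a.e.\ $\fa$,
\[
\int_{I_\fa}\psi J_\fa\,ds=0\qquad\text{and}\qquad\Psi_\fa(s):=\int_s^{\sup I_\fa}\psi J_\fa>0\quad\text{for all }s\in I_\fa;
\]
\item $\cc(e_\fa)<\infty$ and $\displaystyle W(\psi)=\int_\A\cc(e_\fa)\int_{I_\fa}\Psi_\fa\,ds\,\eta(d\fa)$.
\end{enumerate}
\end{theorem}

By Point (3) the mass can be moved forward along the segments, and by Point (4) every plan which does so is optimal.

From now on $m=\rho\Leb^d$ is a probability measure with finite moments of all orders, where $\rho$ is continuous and positive in an open convex set $\Omega$ and vanishes outside. A \emph{needle} of $m$ is a probability measure on an oriented open segment of $\Omega$ with density $\rho J$, where $J>0$ and $J^{1/(d-1)}$ is concave. We write $\CK^p$ for the closure of $\CK$ in $L^p(m)$, and $q$ for the exponent conjugate to $p$.

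\begin{theorem}\label{T_approx}
Let $1\le p<\infty$, and let $g\in\CK^p$, $\psi\in L^q(m)$ satisfy
\begin{equation}\label{E_var_ineq}
\int(\tilde g-g)\psi\,dm\le0\qquad\text{for all }\tilde g\in\CK.
\end{equation}
Then there are a directed partition of a set $T\subset\Omega$ and a disintegration $m\llcorner_T=\int m_\fa\,\eta(d\fa)$ into needles such that $\psi=0$ $m$-a.e.\ outside $T$ and, for $\eta$-a.e.\ $\fa$,
\begin{enumerate}
\item $\int\psi\,dm_\fa=0$, and $\int_{(s,\infty)}\psi\,dm_\fa>0$ for all $s\in I_\fa$;
\item $g$ coincides $m_\fa$-a.e.\ with an affine function of slope $\cc(e_\fa)$.
\end{enumerate}
\end{theorem}

Condition \eqref{E_var_ineq} is the optimality condition for a convex functional $\int\Phi(x,g)\,dm$ on $\CK^p$, with $\psi=-\partial_g\Phi$. Points (1) and (2) are the optimality conditions for the same functional on a needle, under the constraint $g'\le\cc(e_\fa)$. (For compact $K$, Euler--Lagrange equations along rays for problems with a gradient constraint were studied in \cite{BG}.) Some special cases will clarify the statement.

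If $K=\{0\}$ and $\psi=f-\int f\,dm$, we recover the classical localization lemma. If $K$ is the unit ball of a norm, the theorem describes the best approximation of a function by Lipschitz functions.

If $K$ is a cone, $\CK$ consists of the Lipschitz functions which are monotone for the order defined by the dual cone. The projection $g$ of $f\in L^2(m)$ on $\CK^2$ is the \emph{isotonic regression} of $f$. The theorem says that $g$ is obtained by averaging $f$ over disjoint monotone segments, whose conditional measures are log-concave if $m$ is.

If $K=\{(\tau,\xi):\tau+H(\xi)\le0\}$ with $H$ convex, then $\CK$ is the set of Lipschitz subsolutions of a Hamilton--Jacobi equation, and $\cc$ is the homogeneous cost of \cite{BB}, up to a sign.

We now turn to the consequences. For a needle $\omega$ let $\Lambda_p(\omega)$ be the best constant in
\[
\inf_{b\in\R}\|U-b\|_{L^p(\omega)}\le\Lambda_p(\omega)\|U'\|_{L^p(\omega)},\qquad U\ \text{locally absolutely continuous},
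\]
and let $\Lambda^*_p(m)$ be the supremum of $\Lambda_p(\omega)$ over the needles of $m$.

\begin{theorem}\label{T_poinc}
Let $1\le p<\infty$. For every $K$ and every $f\in L^p(m)$ which is locally Lipschitz in $\Omega$,
\begin{equation}\label{E_poinc}
\inf_{g\in\CK}\|f-g\|_{L^p(m)}\le\Lambda^*_p(m)\,\big\|\dist(\nabla f,K)\big\|_{L^p(m)}.
\end{equation}
If $p>1$ and $K$ is the Euclidean unit ball, the constant $\Lambda^*_p(m)$ cannot be lowered, whatever the measure $m$.
\end{theorem}

We say that $m$ is \emph{$\kappa$-log-concave} if $-\log\rho-\kappa|x|^2/2$ is convex in $\Omega$. Put $\pi_1=2$ and $\pi_p=2\pi(p-1)^{1/p}/(p\sin(\pi/p))$ for $p>1$, so that $\pi_2=\pi$.

\begin{corollary}\label{C_const}
The following holds for every $K$.
\begin{enumerate}
\item If $\rho$ is log-concave and $\Omega$ has diameter $D$, then $\Lambda^*_p(m)\le D/\pi_p$, with equality when $\rho$ is constant in $\Omega$.
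\item If $m$ is $\kappa$-log-concave, $\kappa>0$, then $\Lambda^*_2(m)\le1/\sqrt\kappa$ and $\Lambda^*_1(m)\le\sqrt{\pi/(2\kappa)}$.
\item If $\rho=e^{-V}$ with $V\in C^2(\Omega)$ and $D^2V>0$, then for locally Lipschitz $f\in L^2(m)$
\[
\inf_{g\in\CK}\int(f-g)^2\,dm\le\int\min_{\xi\in K}\big\langle(D^2V)^{-1}(\nabla f-\xi),\nabla f-\xi\big\rangle\,dm.
\]
\end{enumerate}
\end{corollary}

In particular, for $p>1$ and on \emph{every} bounded convex domain, the best constant for the approximation by $1$-Lipschitz functions is exactly $D/\pi_p$. The logarithmic Sobolev inequality extends as well.

\begin{theorem}\label{T_lsi}
Let $m$ be $\kappa$-log-concave, $\kappa>0$, and let $f$ be Lipschitz with $\int e^f\,dm=1$. For every $K$,
\[
\inf\bigg\{\int(f-g)e^f\,dm:\ g\in\CK,\ \int e^g\,dm=1\bigg\}\le\frac1{2\kappa}\int\dist(\nabla f,K)^2e^f\,dm.
\]
\end{theorem}

Finally let $K$ be a cone. For a Borel set $A$ let $g_A$ be the isotonic regression of its characteristic function $\chi_A$, and define the \emph{directed perimeter}
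\[
P_K(A):=\inf\bigg\{\liminf_j\int\dist(\nabla f_j,K)\,dm:\ f_j\ \text{Lipschitz},\ 0\le f_j\le1,\ f_j\to\chi_A\ \text{in }L^1(m)\bigg\}.
\]
This is the variational form of $\int_{\partial A\cap\Omega}\dist(n_A,K)\rho\,d\Hau^{d-1}$, with $n_A$ the inner normal. The \emph{profile} of a needle $\omega$ with distribution function $F$ is $\mathcal I_\omega:=F'\circ F^{-1}$, and $\mathcal I_\gamma$ is the profile of the standard Gaussian measure on $\R$.

\begin{theorem}\label{T_isop}
Let $m$ be log-concave and let $K$ be a cone. Let $\mathcal I:[0,1]\to[0,\infty)$ be continuous, vanish at $0$ and $1$, and satisfy $\mathcal I\le\mathcal I_\omega$ for every needle $\omega$ of $m$. Then for every Borel set $A$
\[
P_K(A)\ge\int\mathcal I(g_A)\,dm.
\]
In particular, if $m$ is $\kappa$-log-concave, $\kappa>0$, the monotone set $M=\{g_A>1/2\}$ satisfies
\begin{equation}\label{E_gauss_isop}
P_K(A)\ge\sqrt\kappa\int\mathcal I_\gamma(g_A)\,dm\ge\sqrt{2\kappa/\pi}\;m(A\triangle M).
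\end{equation}
\end{theorem}

For $K=\{0\}$ one has $g_A=m(A)$, and the first inequality in \eqref{E_gauss_isop} is the Gaussian isoperimetric inequality in the form given by Bakry and Ledoux \cite{BL}. For the standard Gaussian measure the constants above are sharp for each $K\neq\R^d$ separately, see Remark \ref{R_sharp}.

Inequalities for the distance to monotone functions come from property testing, where they are known for product spaces with the coordinate order \cite{KMS}. In the continuous setting Ferreira Pinto proved the case of the cube and the orthant of \eqref{E_poinc}, for $p=2$ and with an unspecified universal constant, by a tensorization argument \cite{FP2}; the case $p=1$ is stated as a conjecture in \cite{FP1}. Both follow from Corollary \ref{C_const}(2), by composing with the Gaussian distribution function in each coordinate. The results above need no product structure, either of the measure or of the constraint.

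When $\cc$ is a smooth and strongly convex Minkowski norm, Theorem \ref{T_main} is essentially contained in \cite{Oht}. The general case of Theorems \ref{T_main} and \ref{T_approx} is not a limit of this one, because a weak limit of partitions need not be a partition. We have not found Theorems \ref{T_poinc}, \ref{T_lsi} and \ref{T_isop} in the literature for any class of sets $K$ beyond those just mentioned.

\subsection{Description of the approach}

Among the optimal plans we select one, $\pi$, of least Euclidean length. Secondary problems of this kind were used for the Monge problem in \cite{AKP,CDP}. We do not look for a potential of the secondary problem. We take instead Lipschitz functions $u_k$ and integers $n_k\to\infty$ such that the defects
\[
\delta_k(x,y):=n_k\cc(y-x)+|y-x|-u_k(y)+u_k(x)
\]
are non negative and $\sum_k\int\delta_k\,d\pi<\infty$. (Maximizing sequences are used as substitutes for dual solutions in \cite{BLS}.) The whole construction rests on the relation
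\[
R:=\Big\{(x,y):\ \sum_k\delta_k(x,y)<\infty\Big\}.
\]
A corner formed by two consecutive pairs contributes the same positive amount to every term of the series. Hence $R$ is a partial order whose chains are straight, exactly as for a Euclidean potential, however large the faces of $\cc$ are. This single step replaces the induction on the dimension of the faces in \cite{BD,BB}.

For the regularity we follow an idea of \cite{BB}: between two parallel hyperplanes, a sublinear cost is a convex cost in $d-1$ variables. For convex costs some optimal plan satisfies McCann's concavity estimate \cite{McC}. Summability of the defects forces this plan to be concentrated on $R$, and between two hyperplanes there is only one such plan, the one which follows the segments.

The inequalities are then proved needle by needle. On a needle only the positive part of $(f-g)'$ is controlled by $\dist(\nabla f,K)$. The inequality $\Psi_\fa>0$ is what makes this one-sided information sufficient.

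\subsection{Structure of the paper}

Section \ref{S_notation} fixes the notation and recalls the duality \eqref{E_dual}. Section \ref{S_area} contains the area estimates for convex costs. In Section \ref{S_partition} we construct the relation $R$ and its partition, and in Section \ref{S_disint} we disintegrate the Lebesgue measure on it. Theorems \ref{T_main} and \ref{T_approx} are proved in Section \ref{S_proof}, and the inequalities in Section \ref{S_ineq}. Appendix \ref{A_one} lists the known results on needles which we use.

\section{General notations and definitions}\label{S_notation}

\subsection{Segments and partitions}

We write $[x,y]$ and $]x,y[$ for closed and open segments, $\mathtt p_1,\mathtt p_2$ for the projections of a product, and $\bar B_r$ for the closed ball of radius $r$ about the origin. A directed partition is Borel if $\A$ is a standard Borel space and the quotient map $\mathtt f:T\to\A$ and the maps $\fa\mapsto z_\fa,e_\fa$ are Borel. A function whose graph is $\sigma$-compact is Borel.

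A Lipschitz function $g$ belongs to $\CK$ if and only if
\begin{equation}\label{E_lip}
g(y)-g(x)\le\cc(y-x)\qquad\text{for all }x,y,
\end{equation}
as one sees by mollification.

\subsection{Measures and transference plans}

For finite measures $\mu,\nu$ of equal mass, $\Pi(\mu,\nu)$ is the weakly compact set of plans with marginals $\mu,\nu$. We abbreviate $\int c(y-x)\,d\pi$ to $\int c\,d\pi$. A plan is \emph{$(c_1,c_2)$-optimal} if it minimizes $\int c_2\,d\pi$ among the minimizers of $\int c_1\,d\pi$.

\begin{lemma}\label{L_compact}
Let all costs be non negative and l.s.c.
\begin{enumerate}
\item If $c^j\nearrow c$ and $\mathcal G\subset\Pi(\mu,\nu)$ is closed and not empty, then $\min_{\mathcal G}\int c^j\,d\pi\nearrow\min_{\mathcal G}\int c\,d\pi$.
\item Let $\pi$ be $(c_1,c_2)$-optimal, with both costs finite, and let $\pi_n$ minimize the cost $nc_1+c_2$. Then the cluster points of $\pi_n$ are $(c_1,c_2)$-optimal, and
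\[
\int(nc_1+c_2)\,d\pi-\int(nc_1+c_2)\,d\pi_n\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Point (1) follows from compactness and monotone convergence. For Point (2), write
\[
n\Big(\int c_1\,d\pi_n-\int c_1\,d\pi\Big)+\int c_2\,d\pi_n\le\int c_2\,d\pi,
\]
where both terms on the left are non negative. By lower semicontinuity every cluster point is $(c_1,c_2)$-optimal. Hence $\liminf\int c_2\,d\pi_n\ge\int c_2\,d\pi$, and the two sides have the same limit.
\end{proof}

\begin{lemma}\label{L_dual}
If $\mu,\nu$ have equal mass and finite first moments, then
\[
\min_{\Pi(\mu,\nu)}\int\cc\,d\pi=\sup_{g\in\CK}\int g\,d(\nu-\mu).
\]
\end{lemma}

\begin{proof}
The inequality $\geq$ follows from \eqref{E_lip}. If $K$ is compact, $\cc$ is Lipschitz, and by Kantorovich duality \cite[Theorem 5.10]{Vil} the minimum equals the supremum of $\int\phi_1\,d\nu-\int\phi_0\,d\mu$ over bounded continuous pairs with $\phi_1(y)-\phi_0(x)\le\cc(y-x)$. The function $g(y)=\inf_x\{\phi_0(x)+\cc(y-x)\}$ belongs to $\CK$ and satisfies $\phi_1\le g\le\phi_0$, which gives the claim. In general apply this to $K\cap\bar B_j$ and use Lemma \ref{L_compact}(1).
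\end{proof}

Since $\CK$ contains the constants, $W(\psi)<\infty$ implies $\int\psi=0$, and \eqref{E_dual} follows.

\section{Area estimates for convex costs}\label{S_area}

In this section $\mu_0=\rho_0\Leb^n$ and $\mu_1$ are compactly supported measures of equal mass on $\R^n$, $n\geq1$, and $\rho_0\le M$. For $\sigma\in\Pi(\mu_0,\mu_1)$ let $\mu_t$ be the image of $\sigma$ under $(x,y)\mapsto(1-t)x+ty$. We call $\sigma$ \emph{regular} if for all $t\in(0,1)$
\begin{equation}\label{E_area1}
\mu_t=\rho_t\Leb^n\quad\text{with}\quad\rho_t\le M(1-t)^{-n},
\end{equation}
and if moreover, in the case $\mu_1=\rho_1\Leb^n$,
\begin{equation}\label{E_area2}
\int\rho_t^{1-1/N}dx\ge(1-t)\int\rho_0^{1-1/N}dx+t\int\rho_1^{1-1/N}dx\qquad\text{for all }N>n.
\end{equation}

\begin{proposition}\label{P_area}
Let $c_1:\R^n\to[0,\infty]$ be l.s.c.\ and convex, and let $c_2:\R^n\to[0,\infty)$ be convex. If some plan has finite $c_1$-cost, then there is a regular $(c_1,c_2)$-optimal plan.
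\end{proposition}

\begin{proof}
The set $\mathcal G$ of regular plans is weakly closed. Indeed \eqref{E_area1} passes to the limit, and on uniformly bounded densities supported in a fixed ball the concave functional $\int\rho^{1-1/N}$ is weakly upper semicontinuous. We claim that for every l.s.c.\ convex $c\geq0$
\begin{equation}\label{E_min_G}
\min_{\mathcal G}\int c\,d\sigma=\min_{\Pi(\mu_0,\mu_1)}\int c\,d\sigma.
\end{equation}

Assume first that $c$ is smooth and uniformly convex. The computation is then classical \cite{GMc,McC}. The optimal plan is induced by the map $\mathtt T(x)=x+(\nabla c)^{-1}(\nabla\phi(x))$, where $\phi$ is a locally semiconvex function, touched from below at $x$ by $z\mapsto\text{const}-c(\mathtt T(x)-z)$. By Alexandrov's theorem $\mathtt T$ is approximately differentiable $\mu_0$-a.e., and
\[
D\mathtt T=(D^2c)^{-1}(D^2c+D^2\phi),\qquad D^2c+D^2\phi\ge0,
\]
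with $D^2c$ evaluated at $\mathtt T(x)-x$. So $D\mathtt T$ has real eigenvalues $\lambda_i\ge0$.

For $t\in(0,1)$ the map $\mathtt T_t(x)=(1-t)x+t\mathtt T(x)$ is injective on a set of full measure. In fact, if two points with displacements $v\ne v'$ had the same image, exchanging their targets would produce the displacements $tv+(1-t)v'$ and $tv'+(1-t)v$, which cost strictly less. If $\mu_1\ll\Leb^n$, then $\mathtt T_1$ is essentially injective too, because the reversed plan is induced by a map. The area formula \cite[Lemma 5.5.3]{AGS} gives
\[
\rho_t(\mathtt T_t(x))\prod_{i=1}^n(1-t+t\lambda_i(x))=\rho_0(x).
\]
This implies \eqref{E_area1}. It also shows that
\[
\int\rho_t^{1-1/N}dx=\int\rho_0^{-1/N}\prod_i(1-t+t\lambda_i)^{1/N}d\mu_0
\]
is concave in $t$, which is \eqref{E_area2}. Thus \eqref{E_min_G} holds for such $c$.

A finite convex function is a locally uniform limit of smooth uniformly convex ones, and a l.s.c.\ convex function is an increasing limit of finite ones. With Lemma \ref{L_compact}(1), this proves \eqref{E_min_G} in general. Finally, for each $j\in\N$ choose a regular minimizer of the cost $jc_1+c_2$. By Lemma \ref{L_compact}(2) any cluster point has the required properties.
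\end{proof}

\section{Construction of the directed partition}\label{S_partition}

Let $\mu,\nu$ be measures on $\R^d$ with equal mass and finite first moments, which admit a plan of finite cost $\cc$. Fix a $(\cc,|\cdot|)$-optimal plan $\pi$.

\subsection{Approximate potentials}

The function $n\cc+|\cdot|$ is the support function of $nK+\bar B_1$. By Lemma \ref{L_compact}(2) and Lemma \ref{L_dual}, applied to this set, for every $k\ge1$ there are an integer $n_k\ge k$ and a Lipschitz function $u_k$ such that
\[
\delta_k(x,y):=n_k\cc(y-x)+|y-x|-u_k(y)+u_k(x)\ge0,\qquad\int\delta_k\,d\pi\le2^{-k}.
\]
Define
\[
\Delta:=\sum_k\delta_k,\qquad R:=\{\Delta<\infty\},\qquad R^*:=\{(x,y)\in R:\ x\ne y\}.
\]
Since $\Delta$ is l.s.c., the sets $R$ and $R^*$ are $\sigma$-compact. The plan $\pi$ is concentrated on $R$, and $\cc(y-x)<\infty$ on $R$.

\begin{lemma}\label{L_order}
The following holds.
\begin{enumerate}
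\item If $y\in[x,z]$, then $\Delta(x,z)=\Delta(x,y)+\Delta(y,z)$.
\item If $(x,y),(y,z)\in R$, then $y\in[x,z]$ and $(x,z)\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (1) holds for each $\delta_k$, because $\cc$ and $|\cdot|$ are positively homogeneous. The subadditivity of $\cc$ gives
\[
\delta_k(x,y)+\delta_k(y,z)\ge\delta_k(x,z)+\big(|y-x|+|z-y|-|z-x|\big).
\]
The bracket is non negative and does not depend on $k$. If the left hand side is summable, the bracket vanishes and $\delta_k(x,z)$ is summable.
\end{proof}

The next lemma is the link between $R$ and Proposition \ref{P_area}.

\begin{lemma}\label{L_stable}
Let $\sigma$ be a compactly supported finite measure on $\R^d\times\R^d$ with $\int\Delta\,d\sigma<\infty$. Every $(\cc,|\cdot|)$-optimal plan $\sigma'$ with the same marginals as $\sigma$ is concentrated on $R$.
\end{lemma}

\begin{proof}
Both plans have finite cost. Put $\alpha=\int\cc\,d\sigma'-\int\cc\,d\sigma\le0$ and $\beta=\int|\cdot|\,d\sigma'-\int|\cdot|\,d\sigma$. Since the marginals agree,
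\[
0\le\int\delta_k\,d\sigma'=\int\delta_k\,d\sigma+n_k\alpha+\beta.
\]
Letting $k\to\infty$ we find $\alpha=0$. Then $\sigma$ is also optimal for $\cc$, so that $\beta\le0$. Summing over $k$ gives $\int\Delta\,d\sigma'\le\int\Delta\,d\sigma<\infty$.
\end{proof}

\subsection{Partition of the transport set}

The \emph{transport set} is the $\sigma$-compact set
\[
T_0:=\mathtt p_1R^*\cap\mathtt p_2R^*.
\]
The sets of \emph{initial} and \emph{final points} are $E^-:=\mathtt p_1R^*\setminus T_0$ and $E^+:=\mathtt p_2R^*\setminus T_0$.

\begin{proposition}\label{P_rays}
There is a directed partition of $T_0$, whose segments we call \emph{rays}, such that:
\begin{enumerate}
\item any two points of a ray, taken in increasing order, form a pair of $R$;
\item if $(x,z)\in R^*$, then $]x,z[$ is contained in a ray $S$ with the same orientation. The point $x$ belongs to $S$ if $x\in T_0$, and otherwise it is the first end point of $S$. The analogous statement holds for $z$.
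\end{enumerate}
\end{proposition}

\begin{proof}
For $y\in T_0$ let $D(y)$ be the set of $w$ such that $(w,y)\in R$ or $(y,w)\in R$. Fix $x,z$ with $(x,y),(y,z)\in R^*$. By Lemma \ref{L_order}(2) the vectors $y-x$ and $z-y$ have the same direction $e(y)$. By the same lemma, all successors of $y$ lie on the half-line $y+[0,\infty)e(y)$, and all predecessors on the opposite one. By Lemma \ref{L_order}, $D(y)$ is an interval, and any two of its points in increasing order form a pair of $R$. Let $S(y)\ni y$ be its relative interior.

If $y'\in S(y)$, then $y'\in T_0$, $e(y')=e(y)$ and $D(y)\subset D(y')$. Thus $y\in S(y')$, and by symmetry $D(y')=D(y)$. So the sets $S(y)$ form a partition of $T_0$ which satisfies Point (1).

If $(x,z)\in R^*$ and $y$ is the midpoint, then $y\in T_0$ and $x,z\in D(y)$. If $x\in T_0$, then $y\in S(x)$, so that $x\in S(y)$. Otherwise $x\in D(y)\setminus S(y)$. This proves Point (2).

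It remains to check measurability. The map $e$ has $\sigma$-compact graph, and so has the equivalence relation $(R\cup R^{-1})\cap(T_0\times T_0)$ defined by the rays. Enumerate the hyperplanes $\{x_i=r\}$ with $r$ rational. For each of them, the map which sends $y$ to the point where $S(y)$ crosses it transversally has $\sigma$-compact domain and graph. Let $\mathtt f(y)$ be the crossing point with the first hyperplane crossed by $S(y)$. Then $\mathtt f$ is a Borel quotient map onto the Borel set $\A_0=\{y:\mathtt f(y)=y\}$, and we take $z_\fa=\fa$, $e_\fa=e(\fa)$.
\end{proof}

\section{Disintegration on the directed partition}\label{S_disint}

\subsection{Initial and final points}

\begin{proposition}\label{P_end}
$\Leb^d(E^-\cup E^+)=0$.
\end{proposition}

\begin{proof}
Suppose that $\Leb^d(E^-)>0$. The set $R^*$ is a countable union of compact sets $\Gamma=\{\Delta\le k\}\cap(B\times B')$, where $B,B'$ are closed balls such that $l\le|y-x|\le2l$ on $B\times B'$ for some $l>0$. Choose one such $\Gamma$ and a compact set $A\subset E^-\cap\mathtt p_1\Gamma$ of positive measure. Let $x\mapsto y(x)$ be a Borel selection of $\Gamma$, and let $\sigma$ be the image of $\Leb^d\llcorner_A$ under $x\mapsto(x,y(x))$.

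By Proposition \ref{P_area} and Lemma \ref{L_stable} there is a regular plan with the same marginals which is concentrated on $R\cap(A\times B')$. By \eqref{E_area1} the $\sigma$-compact sets
\[
A_t:=\big\{(1-t)x+ty:\ (x,y)\in R\cap(A\times B')\big\}
\]
satisfy $\Leb^d(A_t)\ge(1-t)^d\Leb^d(A)$. By Proposition \ref{P_rays}(2), each point of $A_t$ lies on a ray, and its distance from the first end point of that ray is between $tl$ and $2tl$. Hence the sets $A_{4^{-j}}$, $j\geq1$, are disjoint. They are contained in a bounded set and their measures are bounded below, a contradiction. For $E^+$ exchange the two variables.
\end{proof}

\subsection{Regularity of the disintegration}

Put $n=d-1$. Fix a coordinate vector $\mathrm e$, with either sign, rational numbers $t_0<t_1$, and $k\in\N$. Let $I=(t_0,t_1)$, and let $Z$ be the compact set of affine maps $\ell:\R\to\R^d$ such that
\[
\ell(t)\cdot\mathrm e=t,\qquad\Delta(\ell(t_0),\ell(t_1))\le k,\qquad|\ell(t_0)|,|\ell(t_1)|\le k.
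\]
We call $Y=\{\ell(t):\ell\in Z,\ t\in I\}$ a \emph{sheaf set}. There are countably many sheaf sets. Each meets a ray in at most one segment $\ell(I)$, and every compact segment of a ray is contained in one of them.

For $t\in I$ the point $\ell(t)$ belongs to $T_0$, and its ray determines $\ell$. So the evaluation map $\mathtt e_t(\ell)=\ell(t)$ is injective on $Z$, and
\[
\lambda_t(B):=\Hau^n(\mathtt e_t(B))
\]
is a finite Borel measure on $Z$.

\begin{lemma}\label{L_sheaf}
Fix $\bar t\in I$. There is a Borel function $J:I\times Z\to(0,\infty)$ such that $J(\cdot,\ell)^{1/n}$ is concave for every $\ell$, and $\lambda_t=J(t,\cdot)\lambda_{\bar t}$ for every $t\in I$.
\end{lemma}

\begin{proof}
Let $r<s$ be in $I$, let $\omega$ be a finite measure on $Z$, and put $\sigma=(\mathtt e_r,\mathtt e_s)_\sharp\omega$. By Lemma \ref{L_order}(1), $\int\Delta\,d\sigma<\infty$. If $(\ell(r),\ell'(s))\in R$ with $\ell,\ell'\in Z$, then $\ell'(s)$ lies on the line $\ell$, so that $\ell'=\ell$. Hence $\sigma$ is the only plan with its marginals which is concentrated on $R$. By Lemma \ref{L_stable} it is the only $(\cc,|\cdot|)$-optimal one.

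Identify the hyperplanes orthogonal to $\mathrm e$ with $\R^n$. Between the heights $r$ and $s$ the two costs become the convex functions
\[
c_1(v)=\cc\big((s-r)\mathrm e+v\big),\qquad c_2(v)=\big|(s-r)\mathrm e+v\big|,\qquad v\perp\mathrm e.
\]
By Proposition \ref{P_area} and uniqueness, $\sigma$ is regular whenever its first marginal has bounded density. The same is true with the two marginals exchanged.

Taking $\omega=\lambda_r$, and then $\omega=\lambda_s$, we obtain from \eqref{E_area1}
\begin{equation}\label{E_compare}
\lambda_r\le\Big(\frac{s-r}{s-t}\Big)^n\lambda_t,\qquad\lambda_s\le\Big(\frac{s-r}{t-r}\Big)^n\lambda_t\qquad(r<t<s).
\end{equation}
So all the $\lambda_t$ are equivalent, the densities $J_t=d\lambda_t/d\lambda_{\bar t}$ are bounded above and away from zero, and $t\mapsto J_t$ is continuous in $L^\infty(\lambda_{\bar t})$.

Now take $\omega=\lambda_{\bar t}\llcorner_B$, with $B\subset Z$ Borel. The density of $(\mathtt e_t)_\sharp\omega$ is $1/J_t(\ell)$ at the point $\ell(t)$, $\ell\in B$. Thus \eqref{E_area2} reads
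\[
\int_BJ_t^{1/N}d\lambda_{\bar t}\ge\frac{s-t}{s-r}\int_BJ_r^{1/N}d\lambda_{\bar t}+\frac{t-r}{s-r}\int_BJ_s^{1/N}d\lambda_{\bar t}.
\]
Let $N\searrow n$. Since $B$ is arbitrary, for $\lambda_{\bar t}$-a.e.\ $\ell$ the function $t\mapsto J_t(\ell)^{1/n}$ is positive and concave on the rational points of $I$. Extend it by continuity, and put $J=1$ for the remaining $\ell$. By the continuity in $L^\infty$, the extension is a version of $J_t$ for every $t$.
\end{proof}

\begin{proposition}\label{P_concave}
After removing a Borel family of rays whose union is $\Leb^d$-negligible, the partition of $T_0$ is concave.
\end{proposition}

\begin{proof}
We may assume $\Leb^d(T_0)>0$. Choose a continuous function $w>0$ with $\int_{T_0}w=1$, and disintegrate $w\Leb^d\llcorner_{T_0}$ with respect to $\mathtt f$. Dividing by $w$ we get
\[
\Leb^d\llcorner_{T_0}=\int\xi_\fa\,\eta(d\fa),
\]
where $\xi_\fa\neq0$ is a locally finite measure on $S_\fa$. On a sheaf set $Y$, Fubini's theorem and Lemma \ref{L_sheaf} give
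\[
\int_Y\varphi\,dx=\int_Z\int_I\varphi(\ell(t))J(t,\ell)\,dt\,\lambda_{\bar t}(d\ell).
\]
This is also a disintegration with respect to $\mathtt f$. By uniqueness, for $\eta$-a.e.\ $\fa$ the measure $\xi_\fa\llcorner_Y$ is either zero or a positive multiple of the image of $J(t,\ell)\,dt$, where $\ell(I)=S_\fa\cap Y$.

Discard a Borel $\eta$-negligible set outside which this holds for all sheaf sets. Each of the remaining rays is an increasing union of segments $S_\fa\cap Y$, and from some index on they have positive $\xi_\fa$-measure. As $t$ is an affine function of the arc length, $\xi_\fa$ has a positive density $J_\fa$ with concave $n$-th root on the whole ray. This density is the limit of the averages of $\xi_\fa$ over small intervals, so it is Borel in $(\fa,s)$.
\end{proof}

\begin{remark}
Absolute continuity of $\mu$ and $\nu$ has not been used so far. Sections \ref{S_partition} and \ref{S_disint} therefore apply to the space-time problem of \cite{BB}, whose marginals lie on two parallel hyperplanes.
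\end{remark}

\section{Proof of Theorems \ref{T_main} and \ref{T_approx}}\label{S_proof}

\begin{proof}[Proof of Theorem \ref{T_main}]
Fix a Borel representative of $\psi$, and apply the previous two sections to $\mu=\psi^-\Leb^d$, $\nu=\psi^+\Leb^d$. These measures are mutually singular, so $\pi$ is concentrated on $R^*$. By Propositions \ref{P_end} and \ref{P_rays}(2), for $\pi$-a.e.\ $(x,y)$ the two points lie on the same ray, and $x$ comes before $y$. In particular $\psi=0$ a.e.\ outside $T_0$.

Write $\pi=\int\pi_\fa\,\eta(d\fa)$, where $\pi_\fa$ is a finite measure on $S_\fa\times S_\fa$. By uniqueness of the disintegration its marginals are $\psi^-J_\fa\,ds$ and $\psi^+J_\fa\,ds$, for $\eta$-a.e.\ $\fa$. Hence $\int\psi J_\fa\,ds=0$ and, in the coordinate of the ray,
\[
\Psi_\fa(s)=\pi_\fa(\{x\le s<y\})\ge0,\qquad\int_{I_\fa}\Psi_\fa\,ds=\int|y-x|\,d\pi_\fa.
\]
Since $\cc(y-x)=\cc(e_\fa)|y-x|$ for $\pi_\fa$-a.e.\ pair, and $\cc(e_\fa)<\infty$, Point (4) follows from \eqref{E_dual}.

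To make $\Psi_\fa$ strictly positive, replace each ray by the connected components of $\{\Psi_\fa>0\}$. The function $\Psi_\fa$ is absolutely continuous, with derivative $-\psi J_\fa$, and tends to $0$ at the ends of $I_\fa$. So $\psi=0$ a.e.\ on the part which has been removed, and $\psi J_\fa$ has zero integral on each component. We label a component by $\fa$ and by the first rational value of $s$ it contains, in a fixed enumeration, and we multiply $\eta$ by the counting measure. The labels are Borel, because $\Psi_\fa(s)$ is Borel in $\fa$ and continuous in $s$. The new partition satisfies Points (1)--(4).
\end{proof}

We will use the theorem in the following form.

\begin{lemma}\label{L_weighted}
Let $\psi\in L^q(m)$, $1<q\le\infty$, with $W(\psi\rho)<\infty$. There are a directed partition of a set $T\subset\Omega$ and a disintegration $m\llcorner_T=\int m_\fa\,\eta(d\fa)$ into needles such that $\psi=0$ $m$-a.e.\ outside $T$,
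\[
\int\psi\,dm_\fa=0,\qquad\Psi_\fa(s):=\int_{(s,\infty)}\psi\,dm_\fa>0,\qquad W(\psi\rho)=\int\cc(e_\fa)\int\Psi_\fa\,ds\,\eta(d\fa).
\]
Moreover, for $\eta$-a.e.\ $\fa$,
\begin{equation}\label{E_parts}
\int U\psi\,dm_\fa=\int_{I_\fa}U'\Psi_\fa\,ds
\end{equation}
if $U$ is Lipschitz, or if $U\in L^p(m_\fa)$ is non decreasing and locally absolutely continuous.
\end{lemma}

\begin{proof}
By H\"older's inequality $\psi\rho$ has finite first moment, so Theorem \ref{T_main} applies to it. Since $\Psi_\fa>0$, each point of $S_\fa$ lies between two points where $\psi\rho\ne0$. By convexity $S_\fa\subset\Omega$. We rescale $J_\fa$ and $\eta$ so that $m_\fa:=\rho J_\fa\,ds$ is a probability.

For $\eta$-a.e.\ $\fa$ we have $\psi\in L^q(m_\fa)$, and $m_\fa$ has finite moments. If $U$ is bounded and non decreasing, \eqref{E_parts} follows from Fubini's theorem and $\int\psi\,dm_\fa=0$. Truncation extends it to non decreasing $U\in L^p(m_\fa)$, and a Lipschitz function is the difference of two such functions.
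\end{proof}

\begin{proof}[Proof of Theorem \ref{T_approx}]
By \eqref{E_var_ineq} and $g\in\CK^p$ we have $W(\psi\rho)=\int g\psi\,dm<\infty$. Lemma \ref{L_weighted} gives everything except Point (2). Take $g_j\in\CK$ converging to $g$ in $L^p(m)$. By \eqref{E_lip}, $g_j'\le\cc(e_\fa)$ on every segment, and by \eqref{E_parts}
\[
\int\int\big(\cc(e_\fa)-g_j'\big)\Psi_\fa\,ds\,\eta(d\fa)=W(\psi\rho)-\int g_j\psi\,dm\to0.
\]
Pass to a subsequence along which, for $\eta$-a.e.\ $\fa$, the inner integral tends to $0$ and $g_j\to g$ $m_\fa$-a.e. As $\Psi_\fa$ is continuous and positive, $g_j'\to\cc(e_\fa)$ in $L^1_{\rm loc}(I_\fa)$. Therefore $g$ is affine with slope $\cc(e_\fa)$.
\end{proof}

\section{Proof of the inequalities}\label{S_ineq}

Let $f$ be locally Lipschitz in $\Omega$. In any of the above disintegrations, $f$ is differentiable at $m_\fa$-a.e.\ point for $\eta$-a.e.\ $\fa$. At these points
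\begin{equation}\label{E_slope}
f'-\cc(e_\fa)\le\inf_{\xi\in K}(\nabla f-\xi)\cdot e_\fa\le\dist(\nabla f,K).
\end{equation}

\subsection{Poincar\'e inequalities}

\begin{proposition}\label{P_poinc}
Let $1\le p<\infty$ and let $f\in L^p(m)$ be locally Lipschitz in $\Omega$. There is a disintegration $m\llcorner_T=\int m_\fa\,\eta(d\fa)$ into needles such that
\[
\inf_{g\in\CK}\int|f-g|^p\,dm\le\int\Big(\inf_{b\in\R}\int|U_\fa-b|^p\,dm_\fa\Big)\eta(d\fa),
\]
where $U_\fa$ is a primitive of $(f'-\cc(e_\fa))^+$.
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem there is $\psi$ with $\|\psi\|_{L^q(m)}\le1$ and
\[
\inf_{g\in\CK}\|f-g\|_{L^p(m)}=\int f\psi\,dm-W(\psi\rho).
\]
Apply Lemma \ref{L_weighted}. We may assume that the right hand side of the statement is finite. Then for $\eta$-a.e.\ $\fa$ both $U_\fa$ and $u:=f-\cc(e_\fa)s$ belong to $L^p(m_\fa)$, and $U_\fa-u$ is non decreasing. By \eqref{E_parts},
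\[
\int f\psi\,dm_\fa-\cc(e_\fa)\int\Psi_\fa\,ds=\int u\psi\,dm_\fa\le\int U_\fa\psi\,dm_\fa\le\|\psi\|_{L^q(m_\fa)}\inf_b\|U_\fa-b\|_{L^p(m_\fa)}.
\]
Integrate in $\fa$ and use H\"older's inequality.
\end{proof}

Inequality \eqref{E_poinc} follows at once from Proposition \ref{P_poinc} and \eqref{E_slope}.

\begin{proof}[Proof of Corollary \ref{C_const}]
The factor $J$ of a needle is log-concave. So the needles of a $\kappa$-log-concave measure are $\kappa$-log-concave, for $\kappa\geq0$, and the bounds in Points (1) and (2) follow from (A2) and (A3) of the Appendix. If $\rho$ is constant, the uniform measures on segments of $\Omega$ are needles, and this gives the equality in Point (1).

For Point (3), call $h^2$ the integrand on the right. The first inequality in \eqref{E_slope} and the Cauchy--Schwarz inequality give $(U_\fa')^2\le h^2\langle D^2Ve_\fa,e_\fa\rangle$. Now use (A4) in Proposition \ref{P_poinc}.
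\end{proof}

\begin{remark}
In the setting of Lemma \ref{L_weighted}, let $\mathbf v=\Psi_\fa e_\fa/(\rho J_\fa)$ on $T$ and $\mathbf v=0$ elsewhere. By \eqref{E_parts}, $-\operatorname{div}(\rho\mathbf v)=\psi\rho$ and $\int\cc(\mathbf v)\,dm=W(\psi\rho)$, so $\mathbf v$ is an optimal flux. Applying \eqref{E_parts} to the primitives of bounded functions $h\ge0$ gives $\int h|\mathbf v|\,dm\le\Lambda^*_p(m)\|h\|_p\|\psi\|_q$, that is
\[
\|\mathbf v\|_{L^q(m)}\le\Lambda^*_p(m)\|\psi\|_{L^q(m)}.
\]
Thus the summability estimates for the transport density (see \cite{San} and its references) hold for every sublinear cost, with a constant which does not depend on the cost.
\end{remark}

\subsection{The case of the ball}

We prove the second part of Theorem \ref{T_poinc}. Let $p>1$, $K=\bar B_1$ and $0<\Lambda<\Lambda^*_p(m)$. We show that \eqref{E_poinc} fails with the constant $\Lambda$.

\smallskip
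\emph{Step 1: reduction to a conical needle.} By exhaustion and smoothing there are a needle $\omega=\rho J\,ds$, a compact subinterval $[\alpha,\beta]$ and $\varphi\in C^1([\alpha,\beta])$ such that
\begin{equation}\label{E_fail}
\min_b\int_\alpha^\beta|\varphi-b|^p\,d\omega>\Lambda^p\int_\alpha^\beta|\varphi'|^p\,d\omega.
\end{equation}
We may assume that the minimum is attained at $b=0$. Then $\vartheta:=|\varphi|^{p-2}\varphi$ has zero integral. Put $G=|\varphi|^p-\Lambda^p|\varphi'|^p$ and $M=p\max|\varphi|$. The two continuous functions $(G\pm M\vartheta)(s)\rho(s)$ have positive integrals over the convex body
\[
\big\{(s,y)\in[\alpha,\beta]\times\R^{d-1}:\ |y|\le J(s)^{1/(d-1)}\big\}.
\]
By (A5) they have positive integrals over some segment of this body, with a weight $l^{d-1}$, $l\geq0$ affine. The variable $s$ is not constant on that segment, because $G\le M|\vartheta|$ pointwise. Projecting on the $s$-axis we obtain a measure $\omega'=\rho\,l^{d-1}ds$ on a subinterval, with $\int G\,d\omega'>M|\int\vartheta\,d\omega'|$.

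Since $|\varphi-b|^p\ge|\varphi|^p-pb\vartheta$, and the optimal $b$ satisfies $|b|\le\max|\varphi|$, inequality \eqref{E_fail} holds for $\omega'$. After a small perturbation $l$ is positive and not constant. It is then a multiple of the distance $r$ from a point $x_0$ on the line of the needle, and the segment is $\{x_0+r\theta_0:r_0\le r\le r_1\}\subset\Omega$, with $r_0>0$.

Replace $\varphi$ by $\int_{r_0}^r|\varphi'|$. The right hand side of \eqref{E_fail} is unchanged. The left hand side does not decrease, because the optimal $b$ is a value of the function and no increment has decreased in modulus. So we can take $\varphi$ non decreasing, zero for $r\le r_0$ and constant for $r\geq r_1$.

\smallskip
\emph{Step 2: the test function.} Use polar coordinates $(r,\theta)$ about $x_0$. Let $\zeta\ge0$, $\zeta\not\equiv0$, be a smooth function of $\theta$ supported near $\theta_0$, and put $f=r+\varepsilon\zeta(\theta)\varphi(r)$. Then
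\[
\dist(\nabla f,\bar B_1)\le\varepsilon\zeta\varphi'+C\varepsilon^2,
\]
with $C$ independent of $\varepsilon$. If $g$ is $1$-Lipschitz, $g-r$ is non increasing in $r$, while $f-r$ is non decreasing. For each $\theta$ let $b$ be the value of $g-r$ at a point of $[r_0,r_1]$ where $|f-g|$ is least. Then $|f-r-b|\le|f-g|$ on $[r_0,r_1]$.

If \eqref{E_poinc} held with the constant $\Lambda$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ would give
\[
\int\zeta^p\Big(\min_b\int_{r_0}^{r_1}|\varphi-b|^p\rho\,r^{d-1}dr\Big)d\theta\le\Lambda^p\int\zeta^p\int_{r_0}^{r_1}|\varphi'|^p\rho\,r^{d-1}dr\,d\theta.
\]
Since $\rho$ is continuous, this contradicts \eqref{E_fail} when the support of $\zeta$ is small. Theorem \ref{T_poinc} is proved. \qed

\subsection{The logarithmic Sobolev inequality}

The one-dimensional step is the transport proof of Cordero-Erausquin \cite{Cor}, in which we keep track of the sign of the displacement.

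\begin{lemma}\label{L_lsi}
Let $\omega=e^{-V}ds$ be a $\kappa$-log-concave probability on an open interval, $\kappa>0$, and let $\omega'=e^u\omega$ be a probability, with $u$ Lipschitz. If $\omega'((s,\infty))\ge\omega((s,\infty))$ for all $s$, then
\[
\int u\,d\omega'\le\frac1{2\kappa}\int\big((u')^+\big)^2\,d\omega'.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the increasing $C^1$ map which sends $\omega'$ to $\omega$. By assumption $w(s):=s-\tau(s)\ge0$. Put $\varrho=e^{u-V}$, so that $\varrho=e^{-V(\tau)}\tau'$. Then a.e.
\[
u=V-V(\tau)+\log\tau'\le V'w-\tfrac\kappa2w^2-w'.
\]
Since $(w\varrho)'=(w'+wu'-wV')\varrho$ and $w\ge0$, we get
\[
u\varrho\le\big(u'w-\tfrac\kappa2w^2\big)\varrho-(w\varrho)'\le\frac{((u')^+)^2}{2\kappa}\varrho-(w\varrho)'.
\]
Integrate over a compact subinterval. The boundary term on the right has the good sign, so it suffices to show that $\liminf w\varrho=0$ at the left end $s_0$. If $s_0$ is finite, this follows from $w\le s-s_0$ and $\varrho\in L^1$. If $s_0=-\infty$, it follows from $w\varrho\in L^1$, both measures having finite first moment.
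\end{proof}

\begin{proof}[Proof of Theorem \ref{T_lsi}]
We may assume $K\subset\bar B_L$, since $\dist(\nabla f,K\cap\bar B_L)$ decreases boundedly to $\dist(\nabla f,K)$ as $L\to\infty$. On $\CK$ the functional $\int(e^g-ge^f)\,dm$ is bounded below by $ae^{g(0)}-g(0)-C$, with $a>0$. By the Ascoli--Arzel\`a theorem and the Gaussian tails of $m$, it has a minimizer $g\in\CK$.

The function $\psi=e^f-e^g\in L^2(m)$ satisfies \eqref{E_var_ineq}. In particular $\int e^g\,dm=1$. Apply Theorem \ref{T_approx}. Outside $T$ we have $f=g$ a.e. On a needle, $e^fm_\fa$ and $e^gm_\fa$ have the same mass; call $\omega'$ and $\omega$ their normalizations. As $g$ is affine, $\omega$ is $\kappa$-log-concave. By Theorem \ref{T_approx}(1), Lemma \ref{L_lsi} applies with $u=f-g$, and $u'\le\dist(\nabla f,K)$ by \eqref{E_slope}. Hence
\[
\int(f-g)e^f\,dm_\fa\le\frac1{2\kappa}\int\dist(\nabla f,K)^2e^f\,dm_\fa,
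\]
and we conclude by integrating in $\fa$.
\end{proof}

\subsection{The case of cones}

\begin{proof}[Proof of Theorem \ref{T_isop}]
Let $f$ be a Borel function with values in $[0,1]$ and let $g$ be its isotonic regression. Since $\CK^2$ is stable under truncation, $0\le g\le1$. Apply Theorem \ref{T_approx} with $\psi=f-g$. For a cone, $\cc(e_\fa)<\infty$ means $\cc(e_\fa)=0$. So $g=f$ outside $T$, and on each needle $g$ equals the constant $b=\int f\,dm_\fa$. As $\psi$ does not vanish identically there, $0<b<1$.

Assume first that $f$ is Lipschitz, and let $F$ be the distribution function of $m_\fa$. From $0\le f\le1$ and $\int\psi\,dm_\fa=0$ we get
\[
\Psi_\fa\le\min\{bF,(1-b)(1-F)\}.
\]
As a function of $F$, the right hand side vanishes at $0$ and $1$, and is affine on both sides of $1-b$, where it equals $b(1-b)$. By (A1) the profile $\mathcal I_{m_\fa}$ is concave. Moreover $\mathcal I_{m_\fa}(1-b)\ge\mathcal I(b)$, because the reversed needle is also a needle. Hence
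\[
\frac{\mathcal I(b)}{b(1-b)}\Psi_\fa\le\mathcal I_{m_\fa}(F)=F'.
\]
By \eqref{E_parts} and \eqref{E_slope},
\[
\frac{\mathcal I(b)}{b(1-b)}\int(f-b)^2\,dm_\fa=\frac{\mathcal I(b)}{b(1-b)}\int f'\Psi_\fa\,ds\le\int\dist(\nabla f,K)\,dm_\fa.
\]
Integrating in $\fa$,
\begin{equation}\label{E_isop_f}
\int_{\{0<g<1\}}\frac{\mathcal I(g)}{g(1-g)}(f-g)^2\,dm\le\int\dist(\nabla f,K)\,dm.
\end{equation}

Now let $f_j\to\chi_A$ be as in the definition of $P_K(A)$. The projection is a contraction of $L^2(m)$, so the regressions of $f_j$ converge to $g_A$. Passing to subsequences which converge a.e.\ and using Fatou's lemma in \eqref{E_isop_f}, we obtain
\[
\int_{\{0<g_A<1\}}\frac{\mathcal I(g_A)}{g_A(1-g_A)}(\chi_A-g_A)^2\,dm\le P_K(A).
\]
Apply the first paragraph to $f=\chi_A$. Outside $T$ we have $g_A=\chi_A$, hence $\mathcal I(g_A)=0$. On each needle $g_A=b=m_\fa(A)$, hence $\int(\chi_A-b)^2dm_\fa=b(1-b)$. So the left hand side equals $\int\mathcal I(g_A)\,dm$, which proves the first statement.

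The same description of $g_A$ gives $m(A\triangle M)=\int\min\{g_A,1-g_A\}\,dm$. The set $M$ is monotone, in the sense that $\chi_M\in\CK^2$, because $\CK^2$ is closed and stable under composition with non decreasing Lipschitz functions. Inequality \eqref{E_gauss_isop} now follows from (A3) and from $\mathcal I_\gamma(t)\ge\sqrt{2/\pi}\min\{t,1-t\}$.
\end{proof}

\begin{remark}\label{R_sharp}
Let $m$ be the standard Gaussian measure and $K\ne\R^d$. Choose $\xi_0\in\partial K$ and an outer unit normal $e$ at $\xi_0$. For every $g\in\CK$ the function $g-\xi_0\cdot x$ is non increasing in the direction $e$. If $f=\xi_0\cdot x+\varphi(e\cdot x)$ with $\varphi$ non decreasing, then $\dist(\nabla f,K)=\varphi'$, and the best approximation of $f$ is $\xi_0\cdot x$ plus a constant. So the inequalities reduce to the one-dimensional Gaussian ones, and the constants of Corollary \ref{C_const}(2) and Theorem \ref{T_lsi} are optimal for this $K$. If $K$ is a cone, the half-spaces $\{e\cdot x>t\}$ give equality in the first inequality of \eqref{E_gauss_isop}, and in both when $t=0$.
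\end{remark}

\appendix

\section{Known results on needles}\label{A_one}

Let $\omega=e^{-V}ds$ be a probability on an open interval, with $V$ convex and distribution function $F$. Note that $\mathcal I_\omega(t)\ge\lambda\min\{t,1-t\}$ implies $\Lambda_1(\omega)\le1/\lambda$. Indeed, if $s_0$ is the median, then $\int|U-U(s_0)|\,d\omega\le\int|U'|\min\{F,1-F\}\,ds$.

\smallskip\noindent
(A1) The profile $\mathcal I_\omega$ is concave on $(0,1)$, since its derivative is $-V'\circ F^{-1}$.

\smallskip\noindent
(A2) If the interval has length $D$, then $\Lambda_p(\omega)\le D/\pi_p$, with equality for the uniform measure. For $p>1$ see \cite{PW,FNT}. For $p=1$, (A1) and Jensen's inequality give $D=\int_0^1dt/\mathcal I_\omega\ge1/\mathcal I_\omega(1/2)$, hence $\mathcal I_\omega(t)\ge(2/D)\min\{t,1-t\}$.

\smallskip\noindent
(A3) If $\omega$ is $\kappa$-log-concave, $\kappa>0$, then $\mathcal I_\omega\ge\sqrt\kappa\,\mathcal I_\gamma$ \cite{BL}. Equivalently, $\omega$ is the image of the standard Gaussian measure under an increasing $\kappa^{-1/2}$-Lipschitz map. Consequently $\Lambda_2(\omega)\le1/\sqrt\kappa$ and $\Lambda_1(\omega)\le\sqrt{\pi/(2\kappa)}$.

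\smallskip\noindent
(A4) If $V=V_0+V_1$ with $V_0\in C^2$, $V_0''>0$ and $V_1$ convex, then $\inf_b\int(U-b)^2\,d\omega\le\int(U')^2/V_0''\,d\omega$ \cite{BrL}.

\smallskip\noindent
(A5) (Lov\'asz--Simonovits \cite{LS}.) Let $Q\subset\R^d$ be a convex body, and let $f_1,f_2$ be continuous functions on $Q$ with positive integrals. There are $x,y\in Q$ and an affine function $l\ge0$ on $[0,1]$ such that
\[
\int_0^1f_i\big((1-t)x+ty\big)\,l(t)^{d-1}\,dt>0,\qquad i=1,2.
\]
The result is stated in \cite{LS} for l.s.c.\ integrable functions on $\R^d$. The present form follows by applying it to the l.s.c.\ envelopes of $f_i\chi_Q$.

\end{document}
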